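# Limits of Variance Reduction for Extreme Quantiles of Monotone Black-Box Models

Claude

*Autonomous unpublished manuscript*

Crude Monte Carlo needs on the order of $1/\delta$ runs to give a confidence interval for the $(1-\delta)$-quantile of a simulation output. This paper determines how much of that cost any technique can save when the output is a nondecreasing, but otherwise unknown, function of $d$ independent inputs. We fix the confidence level and the relative accuracy in tail probability, count runs in the worst case over such functions, and write $L=\ln(1/\delta)$. As $d$ and $L$ grow, the logarithm of the minimal number of runs is asymptotic to $d\ln(1+L/d)$ when the runs are chosen in advance. When they may be chosen adaptively, it is asymptotic to $d\ln(1+L/(md))$, where $m>1$ solves $e^{m-1}-m=L/d$. As $\delta\to0$, the attainable speed-up over crude Monte Carlo tends to infinity if and only if $d=o(L^2)$ in the first case and $d=o(L^3)$ in the second. An importance sampler and a splitting method attain these limits. Neither is tuned to the model, and both give intervals with finite-sample coverage and require no density.

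Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis; G.3 [**Probability and Statistics**]: Probabilistic algorithms (including Monte Carlo)

Additional Key Words and Phrases: Extreme quantile, importance sampling, monotonicity, query complexity, splitting, value-at-risk

## 1. INTRODUCTION

Let $X$ be a simulation output with cumulative distribution function (CDF) $F$, and let $\xi_p=\inf\{y:F(y)\ge p\}$ be its $p$-quantile. Safety limits, capital requirements and project deadlines are often quantiles for which $\delta=1-p$ is very small. Crude Monte Carlo (CMC) sees about one output beyond such a quantile in every $1/\delta$ runs, so one turns to variance-reduction techniques (VRTs).

Chu and Nakayama [2012] construct asymptotically valid confidence intervals for $\xi_p$ under several VRTs, and two of their cases stand in sharp contrast. Antithetic variates come with a guarantee for every model that is monotone in its inputs, but their benefit disappears as $p\to1$. Importance sampling (IS) remains effective at $\delta=10^{-5}$ in their activity-network experiments, but the sampler is built from a list of the network's paths. This raises a question. If we know only that the model is monotone, how many runs does a reliable interval for an extreme quantile require under the best possible VRT?

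Earlier work gives partial answers. Glynn [1996] and Glasserman et al. [2000] design IS for quantiles from the structure of the model, and He et al. [2021] adapt the sampler within a given family. Deo and Murthy [2021a; 2021b] obtain black-box samplers whose cost is smaller than every power of $1/\delta$, in fixed dimension and under asymptotic scaling conditions. Guyader et al. [2011] analyze a splitting method that takes on the order of $\ln(1/\delta)$ steps, assuming that exact conditional samples are available. Bousquet [2012] and Arief et al. [2021] use monotonicity to bound and estimate failure probabilities. Papageorgiou [1993] finds the complexity of integrating monotone functions to a given absolute error in fixed dimension. To our knowledge, the optimal cost as a joint function of dimension and rarity has not been determined.

We determine its exponent, for fixed confidence level and relative accuracy, both for nonadaptive designs and for arbitrary adaptive procedures. With $d$ inputs and $L=\ln(1/\delta)$, there are three critical dimensions. A worst-case cost of $\delta^{-o(1)}$ is possible exactly when $d=o(L)$. A nonadaptive design can beat CMC by a factor tending to infinity exactly when $d=o(L^2)$. An adaptive procedure can do so exactly when $d=o(L^3)$. The adaptive optimum is reached by a simple rule: keep the better half of a population of inputs, and replace each survivor by two randomly lowered copies.

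Section 2 reviews CMC and antithetic variates at extreme levels. Section 3 sets up the framework and states the main theorem. Sections 4 and 5 present the two optimal methods, and Section 6 gives the lower bounds. Section 7 concludes. All proofs are in the appendix.

## 2. REVIEW OF CRUDE MONTE CARLO AND ANTITHETIC VARIATES

Throughout, $0<\delta\le1/2$, $p=1-\delta$, $0<\epsilon\le1/2$ and $0<\alpha<1/2$. We want a random interval $[\xi^-,\xi^+]$ satisfying

$$\Pr\{\xi_{p-\epsilon\delta}\le\xi^-\le\xi_p\le\xi^+\le\xi_{p+\epsilon\delta}\}\ge1-\alpha. \tag{1}$$

The inner inequalities express coverage. The outer ones limit the width, measured as a relative error $\epsilon$ in the tail probability. This measure of width does not depend on the scale of $X$ and does not require a density.

For CMC, the number of outputs beyond a fixed threshold is binomial, which leads to the order-statistic intervals of Wilks [1941]. Chernoff's bound shows that these satisfy (1) with

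$$O\big(\delta^{-1}\epsilon^{-2}\ln(1/\alpha)\big) \tag{2}$$

runs, whatever $F$ is.

Now let $(X,X')$ be an antithetic pair, with $F$ continuous and $p>1/2$. The CDF estimator at $\xi_p$ has variance $[p(1-2p)+\Pr\{X\le\xi_p,X'\le\xi_p\}]/2$ per pair; see Theorem 5.1 of Chu and Nakayama [2012]. The joint probability is at least $2p-1$. Hence the variance falls, relative to CMC, by a factor of at most $p/(2p-1)$, which tends to 1 as $\delta\to0$. Other ways of using monotonicity turn out to give far more.

## 3. MINIMAL NUMBER OF RUNS WHEN APPLYING VRTS

We impose a single assumption on the model.

ASSUMPTION A1. *$X=g(U_1,\dots,U_d)$, where the $U_j$ are independent uniforms on $[0,1)$ and $g:[0,1)^d\to\mathbb R$ is Borel measurable and nondecreasing in each argument.*

This covers independent inputs generated by inversion, provided the direction of each input's effect is known. The completion time of an activity network is an example.

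A *procedure* is a randomized algorithm that evaluates $g$ at points of its choice and returns an interval. Each evaluation is one *run*. The procedure knows $d,\delta,\epsilon,\alpha$, but it learns about $g$ only through its runs. It is *nonadaptive* if all points are chosen before any output is seen. IS, stratified sampling, antithetic variates, control variates, Latin hypercubes and randomized quasi-Monte Carlo are all nonadaptive when set up without reference to $g$. Pilot runs and splitting are adaptive.

Let $N_{\rm ad}$ be the smallest $N$ such that some procedure making at most $N$ runs satisfies (1) for every $g$ obeying Assumption A1. Define $N_{\rm na}$ in the same way for nonadaptive procedures. In view of (2), we call $1/(\delta N)$ the *speed-up*.

Put $L=\ln(1/\delta)$ and $r=L/d$, and let $m>1$ be the unique root of

$$e^{m-1}=m+r. \tag{3}$$

Define

$$H_{\rm na}=d\ln(1+r),\qquad H_{\rm ad}=d\ln(1+r/m),\qquad \Gamma_{\rm na}=L-H_{\rm na},\qquad \Gamma_{\rm ad}=L-H_{\rm ad}.$$

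THEOREM 3.1. *Fix $\epsilon$ and $\alpha$, and let $(N,H,\Gamma)$ be either $(N_{\rm na},H_{\rm na},\Gamma_{\rm na})$ or $(N_{\rm ad},H_{\rm ad},\Gamma_{\rm ad})$.*

*(i) There is a constant $C_{\epsilon,\alpha}$ such that, for all $d\ge1$ and $\delta\le1/2$,*

$$|\ln N-H|=\Big|\ln\frac1{\delta N}-\Gamma\Big|\le C_{\epsilon,\alpha}\Big(1+\sqrt{\Gamma\ln(2+\Gamma)}\Big).$$

*(ii) If $d\to\infty$ and $\delta\to0$, at any relative rate, then $(\ln N)/H\to1$.*

The error in (i) depends on $d$ and $\delta$ only through $\Gamma$. The theorem therefore stays informative when the speed-up is much smaller than any power of $1/\delta$, and it locates the critical dimensions.

COROLLARY 3.2. *Fix $\epsilon$ and $\alpha$, and let $\delta\to0$, with $d$ allowed to depend on $\delta$.*

*(i) In either class of procedures, $N=\delta^{-o(1)}$ if and only if $d=o(L)$.*

*(ii) $1/(\delta N_{\rm na})\to\infty$ if and only if $d=o(L^2)$. If this holds and $d/L\to\infty$, then*

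$$N_{\rm na}=\delta^{-1}\exp\big\{-(\tfrac12+o(1))\,L^2/d\big\}.$$

*(iii) $1/(\delta N_{\rm ad})\to\infty$ if and only if $d=o(L^3)$. If this holds and $d/L\to\infty$, then*

$$N_{\rm ad}=\delta^{-1}\exp\big\{-(\sqrt2+o(1))\,L^{3/2}/\sqrt d\big\}.$$

When $d$ is proportional to $L$, the optimal cost is $\delta^{-H/L+o(1)}$. Table I evaluates this exponent.

Table I. The exponent $H/L$ of the optimal cost (the exponent for CMC is 1)

| $d/L$ | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|
| Nonadaptive | 0.24 | 0.69 | 0.95 | 0.995 |
| Adaptive | 0.13 | 0.38 | 0.68 | 0.875 |

For the rest of the paper we use exponential inputs. For $x\in[0,\infty)^d$, put

$$h(x)=g(1-e^{-x_1},\dots,1-e^{-x_d}),\qquad S(x)=x_1+\dots+x_d.$$

Let $P_s$ be the law of $d$ independent exponentials with rate $s$, so that $h$ has CDF $F$ under $P_1$. Inequalities between vectors, and the minimum $x\wedge y$, are taken coordinatewise. A Borel set $A$ is *increasing* if $x\in A$ and $y\ge x$ imply $y\in A$.

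Both of our methods end with a finite collection of evaluated points carrying nonnegative weights. We *rank* points by $h(x)$, breaking ties by $x_1$ and then arbitrarily. Go through the points in decreasing rank, and let $\hat q(u)$ be the output of the point at which the accumulated weight first reaches $u$ (or $-\infty$ if it never does). Our interval is

$$[\xi^-,\xi^+]=\big[\hat q((1+\epsilon/2)\delta),\ \hat q((1-\epsilon/2)\delta)\big]. \tag{4}$$

Chu and Nakayama [2012] also invert a CDF estimator at two perturbed levels, and use the difference to estimate the reciprocal of the density. In (4) the two values are the endpoints themselves.

## 4. IMPORTANCE SAMPLING

We divide the hazard rate of every input by $1+r$. This is hazard-rate twisting [Juneja and Shahabuddin 2002], with a parameter that depends only on $d$ and $\delta$. Put $\theta=r/(1+r)$. Draw $n$ independent points from $P_{1-\theta}$, and give a point $x$ the weight $w(x)/n$, where

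$$w(x)=(1+r)^d e^{-\theta S(x)}$$

is the likelihood ratio.

THEOREM 4.1. *Suppose Assumption A1 holds, and let $\ell=\ln(108/(\alpha\epsilon^2))$. If*

$$n\ge\exp\big\{H_{\rm na}+\ell+\theta\sqrt{2d\ell}\big\},$$

*then the interval (4) satisfies (1).*

The proof uses a moment of order between 1 and 2 in place of the variance. This is in the spirit of Chatterjee and Diaconis [2018], who show that the sample size needed for IS is governed by relative entropy.

## 5. SPLITTING

If $Y\sim P_s$ and $Z\sim P_{s'}$ are independent, then $Y\wedge Z\sim P_{s+s'}$ and $h(Y\wedge Z)\le h(Y)$. We can therefore start with inflated inputs and lower them step by step until they have the true law $P_1$. Once a point has a small output, so do all its descendants, and they need not be simulated.

Embedding a static model in a monotone process goes back to Elperin et al. [1991]. Murray et al. [2013] and Ben Rached et al. [2020] apply splitting to such processes. Our contribution is a schedule that does not depend on the model, together with a proof that it attains the optimal exponent.

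Let $J$ be the largest nonnegative integer with $J2^J\le\alpha e^{\Gamma_{\rm ad}}/10$, and put

$$s_j=1-\frac{(J-j)\ln2}{L}\quad(0\le j\le J),\qquad \ell=\ln\frac{144(1+2J)}{\alpha\epsilon^2}.$$

Since $2^J\le e^{\Gamma_{\rm ad}}<e^L$, we have $s_0>0$. Let $M$ be the smallest even integer that is at least $(\delta2^J)^{-1}\exp\{\ell+2\sqrt{\ell J}\}$. The procedure is as follows.

1. Draw $M$ independent points from $P_{s_0}$ and evaluate them.
2. Repeat the following $J$ times. Keep the $M/2$ points of highest rank. Replace each kept point $y$ by two children $y\wedge Z$ and $y\wedge Z'$, where $Z,Z'$ are new independent draws from $P_{(\ln2)/L}$. Evaluate the children.
3. Give each of the final $M$ points the weight $1/(M2^J)$, and return the interval (4).

When $J=0$ this is CMC.

THEOREM 5.1. *Under Assumption A1, the splitting procedure satisfies (1). Its number of runs is*

$$(J+1)M\le40\,\alpha^{-1}(J+1)^2\exp\big\{H_{\rm ad}+\ell+2\sqrt{\ell J}\big\}.$$

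The main difficulty is that points with a common ancestor are dependent. The next inequality controls this dependence for all increasing sets, with no reference to the dimension.

PROPOSITION 5.2. *Let $A$ be increasing, $0<s<1$ and $\beta>0$. Put $\pi(y)=\Pr\{y\wedge Z\in A\}$ with $Z\sim P_{1-s}$. Then*

$$\int\pi^{1+\beta}\,dP_s\le P_1(A)^{(1+\beta)/(1+s\beta)}. \tag{5}$$

*Consequently, $P_a(A)\le P_1(A)^a$ for every $a\ge1$.*

The last inequality is classical in reliability theory; see Block and Savits [1980]. Inequality (5) is a form of hypercontractivity. We derive it from the entropy inequality of Wu [2000], following the method that Nourdin et al. [2020] use for monotone functions under the Poisson Ornstein–Uhlenbeck semigroup.

## 6. LOWER BOUNDS

Define $D=L$ if $d<L$, and $D=\exp(3L/\sqrt d)$ if $d\ge L$.

THEOREM 6.1. *There are absolute constants $c>0$ and $L_0$ such that, for all $d\ge1$ and $L\ge L_0$,*

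$$N_{\rm ad}\ge\frac{c(1-2\alpha)}{D}\,e^{H_{\rm ad}},\qquad N_{\rm na}\ge\frac{c(1-2\alpha)}{D}\,e^{H_{\rm na}-3\theta\sqrt d}.$$

The proof hides a random orthant whose probability is a constant multiple of $\delta$. Against an adaptive procedure, the orthant is masked by a fixed increasing set, which must itself have probability at most $\delta$. This is where (3) comes from, since $(m+r)d$ is Chernoff's upper bound on the $p$-quantile of $S$. Against a nonadaptive procedure, the masking set only needs to be small within the orthant, so it can be much larger.

Hidden monotone terms and truncation are familiar devices in lower bounds for learning and testing [Blum et al. 1998; Belovs and Blais 2016]. To get sharp exponents, we base the law of the orthant on the capacity-achieving input of the additive exponential-noise channel [Verdú 1996].

Beyond the last critical dimension we can also recover the dependence on $\epsilon$ and $\alpha$.

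THEOREM 6.2. *There is an absolute constant $c>0$ with the following property. If $\epsilon\le1/2$ and $\alpha\le1/4$ are fixed, $\delta\to0$ and $d\ge L^3$, then*

$$\liminf\ \delta N_{\rm ad}\ge c\,\epsilon^{-2}\ln(1/\alpha).$$

By (2), CMC is then asymptotically optimal up to an absolute constant factor.

## 7. CONCLUDING REMARKS

For monotone black-box models with independent inputs, we have found the exponent of the worst-case cost of a confidence interval for an extreme quantile, at fixed confidence level and relative accuracy. Hazard-rate twisting attains it among nonadaptive procedures, and splitting with a fixed schedule attains it among all procedures.

The lower bounds concern the whole class in Assumption A1. They do not restrict methods that use further information, such as convexity or the paths of a network. The constants in Theorems 4.1 and 5.1 are conservative, and we have not tested the procedures numerically.

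Two questions remain open. One is the optimal joint dependence on $d$, $\delta$ and $\epsilon$ as $\epsilon\to0$. The other is the exact order for fixed $d$, where our bounds place $N_{\rm ad}$ between constant multiples of $L^{d-1}/(\ln L)^d$ and $L^d$.

## APPENDIX

Here $c$ and $C$ denote positive absolute constants whose values may change from line to line. The relation $r-\ln(1+r)=\int_0^r u(1+u)^{-1}du$ and the bounds $u/(1+u)\le\ln(1+u)\le u$ give

$$\frac{L^2}{2(d+L)}\le\Gamma_{\rm na}\le\frac{L^2}{2d},\qquad \frac{L}{m+r}\le H_{\rm ad}\le\frac Lm,\qquad \Gamma_{\rm na}\le\Gamma_{\rm ad}. \tag{6}$$

With $y=m-1$, equation (3) reads $e^y-1-y=r$. Hence

$$m-1\le\sqrt{2r},\qquad m-1\ge\sqrt r\ \text{ if } r\le1,\qquad m-1\sim\sqrt{2r}\ \text{ as } r\to0. \tag{7}$$

In particular, $m+r\le4\max(1,r)$.

For $0<v<1$ we have $P_1\{h>\xi_{1-v}\}\le v\le P_1\{h\ge\xi_{1-v}\}$. Since $x_1$ has no atoms, there is a $z\in[0,\infty]$ for which

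$$A_v=\{h>\xi_{1-v}\}\cup\{h=\xi_{1-v},\ x_1>z\}$$

has $P_1(A_v)=v$. This set is increasing, and each of its points ranks strictly above each point outside it. Let $\mathcal V=\{(1-\epsilon)\delta,\ \delta,\ (1+\epsilon)\delta\}$ and $A^*=A_{(1+\epsilon)\delta}$.

LEMMA A.1. *For a weighted collection of points, let $T(A)$ be the total weight in $A$. Suppose $|T(A_v)-v|<\epsilon\delta/2$ for all $v\in\mathcal V$. Then the interval (4) satisfies the inequalities in (1), and it is unchanged if any points outside $A^*$ are deleted.*

PROOF. The hypothesis gives

$$T(A_{(1-\epsilon)\delta})<(1-\epsilon/2)\delta<T(A_\delta)<(1+\epsilon/2)\delta<T(A^*).$$

So the point defining $\xi^+$ lies in $A_\delta\setminus A_{(1-\epsilon)\delta}$, and the point defining $\xi^-$ lies in $A^*\setminus A_\delta$. Both are reached before any point outside $A^*$. Finally, $h\ge\xi_{1-v}$ on $A_v$ and $h\le\xi_{1-v}$ off it. □

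LEMMA A.2. *Let $\zeta_1,\dots,\zeta_n$ be independent, identically distributed and nonnegative, with mean $v$ and average $\bar\zeta$. Suppose that for some $b,Q>0$ and $V\ge0$,*

$$E\zeta_1^{1+\beta}\le b\,\delta^{1+\beta}Q^\beta e^{V\beta^2}\quad\text{for all }0<\beta\le1.$$

*If $\ell>0$ and $n\ge Q\exp\{\ell+2\sqrt{\ell V}\}$, then $\Pr\{|\bar\zeta-v|\ge\epsilon\delta/2\}\le16\,b\,\epsilon^{-2}e^{-\ell}$.*

PROOF. For independent centered $W_i$ and $1\le q\le2$, von Bahr and Esseen [1965] prove that $E|\sum W_i|^q\le2\sum E|W_i|^q$. Also $|\zeta_1-v|^q\le\zeta_1^q+v^q$ and $v^q\le E\zeta_1^q$. Thus $E|\bar\zeta-v|^{1+\beta}\le4n^{-\beta}E\zeta_1^{1+\beta}$. By Markov's inequality, the probability in question is at most $16b\epsilon^{-2}(Q/n)^\beta e^{V\beta^2}$. Take $\beta=1$ if $V\le\ell$, and $\beta=\sqrt{\ell/V}$ otherwise. In both cases $\beta\ln(n/Q)-V\beta^2\ge\ell$. □

PROOF OF PROPOSITION 5.2. Fix $R<\infty$ and $\eta>0$. Let $\Pi_t$ be a Poisson process with intensity $t\,dz$ on $\{1,\dots,d\}\times[0,R]$, where $dz$ is Lebesgue measure on each segment. For a configuration $\omega$, let $x_j(\omega)$ be its smallest point on segment $j$, or $R$ if there is none. Then $x(\omega+\omega')=x(\omega)\wedge x(\omega')$, and $x(\Pi_t)$ is a $P_t$-vector truncated at $R$.

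For a function $f$ of configurations, let $f^z$ be its value after a point is added at $z$. We use two facts, for bounded measurable $f$. First,

$$\frac{d}{dt}Ef(\Pi_t)=E\int(f^z-f)(\Pi_t)\,dz, \tag{8}$$

which follows by conditioning on the number of points and differentiating the resulting power series. Second, for $f>0$, Theorem 1.1 of Wu [2000] states that

$$\operatorname{Ent}(f):=E[f\ln f]-Ef\,\ln Ef\le t\,E\int\Big(f^z\ln\frac{f^z}{f}-f^z+f\Big)dz, \tag{9}$$

where all functions are evaluated at $\Pi_t$.

For $s\le t\le1$, define

$$G_t(\omega)=\eta+\Pr\{x(\omega+\Pi_{1-t})\in A\},\qquad q(t)=1+\frac{s\beta}{t},\qquad \Phi(t)=E\,G_t(\Pi_t)^{q(t)}.$$

Since $A$ is increasing, $G_t^z\le G_t$, so $u:=(G_t^z/G_t)^{q(t)}$ lies in $(0,1]$. By (8), $\partial_tG_t=-\int(G_t^z-G_t)\,dz$. The function $G_t$ takes values in $[\eta,1+\eta]$, and its first two $t$-derivatives are bounded uniformly in $\omega$. We may therefore differentiate $\Phi$ by the chain rule. Using (8) again and $q'=-(q-1)/t$, we obtain

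$$q\,\Phi\,\frac{d}{dt}\Big(\frac{\ln\Phi}{q}\Big)=E\int G_t^q\big[u-1-q(u^{1/q}-1)\big]dz-\frac{q-1}{tq}\operatorname{Ent}(G_t^q).$$

By (9), the right-hand side is at least $E\int G_t^q\,\varphi(u)\,dz$, where

$$\varphi(u)=u-1-q(u^{1/q}-1)-(1-1/q)(u\ln u-u+1).$$

Now $\varphi(1)=\varphi'(1)=0$, and $\varphi''(u)=(1-1/q)(u^{1/q-2}-u^{-1})\ge0$ on $(0,1]$. So $\varphi\ge0$ there, and $\Phi(s)^{1/(1+\beta)}\le\Phi(1)^{1/(1+s\beta)}$. Letting $\eta\to0$ and $R\to\infty$ gives (5) by bounded convergence.

For the last assertion, put $v=P_1(A)$. The function $\pi$ vanishes outside $A$ and has $P_s$-mean $v$. Hölder's inequality and (5) give $v\le v^{1/(1+s\beta)}P_s(A)^{\beta/(1+\beta)}$. Thus $P_s(A)\ge v^{s(1+\beta)/(1+s\beta)}$, and letting $\beta\to0$ yields $P_s(A)\ge P_1(A)^s$. For $a>1$, apply this to the dilated set $aA$ with $s=1/a$. □

PROOF OF THEOREM 4.1. Fix $v\in\mathcal V$, so $v\le3\delta/2$. Let $\zeta=w(x)I(x\in A_v)$ with $x\sim P_{1-\theta}$, where $I$ denotes an indicator. Then $E\zeta=v$. For $0<\beta\le1$, Proposition 5.2 gives

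$$E\zeta^{1+\beta}=\int_{A_v}w^\beta\,dP_1=\frac{e^{\beta H_{\rm na}}}{(1+\beta\theta)^{d}}\,P_{1+\beta\theta}(A_v)\le\frac94\,\frac{e^{\beta H_{\rm na}}}{(1+\beta\theta)^{d}}\,\delta^{1+\beta\theta}.$$

We have $(1+\beta\theta)^{-d}\le\exp\{-\beta\theta d+\beta^2\theta^2d/2\}$ and $\theta d=(1-\theta)L$. Therefore

$$E\zeta^{1+\beta}\le\tfrac94\,\delta^{1+\beta}e^{\beta H_{\rm na}}e^{\beta^2\theta^2d/2}.$$

Apply Lemma A.2 with $b=9/4$, $Q=e^{H_{\rm na}}$ and $V=\theta^2d/2$. Each of the three conditions of Lemma A.1 then fails with probability at most $36\epsilon^{-2}e^{-\ell}=\alpha/3$. □

PROOF OF THEOREM 5.1. Construct the procedure inside the *full forest* in which no point is discarded. This forest consists of $M$ independent binary trees of depth $J$, and each node at depth $j$ has law $P_{s_j}$. Give every leaf the weight $1/(M2^J)$. We show that the full forest is accurate and that discarding loses no leaf in $A^*$.

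*Accuracy of the full forest.* Fix $v\in\mathcal V$ and $0<\beta\le1$. Let $W$ be the number of leaves of one tree that lie in $A_v$, so $EW=2^Jv$. We bound $EW^{1+\beta}$ by decomposing along one path, as in Hardy and Harris [2009]. Let $Y_0,\dots,Y_J$ be the nodes from the root to a fixed leaf. Let $W_j$ count the leaves in $A_v$ whose last common ancestor with that leaf is at depth $j$. Then

$$E[W_j\mid Y_0,\dots,Y_J]=2^{J-j-1}\pi_j(Y_j),\qquad \Pr\{Y_J\in A_v\mid Y_j\}=\pi_j(Y_j),$$

where $\pi_j$ is the function in Proposition 5.2 for $A=A_v$ and $s=s_j$. By symmetry among the leaves, subadditivity of $u\mapsto u^\beta$ and Jensen's inequality,

$$2^{-J}EW^{1+\beta}=E\Big[I(Y_J\in A_v)\Big(1+\sum_{j<J}W_j\Big)^{\beta}\Big]\le v+\sum_{j<J}2^{(J-j)\beta}\,E\,\pi_j(Y_j)^{1+\beta}.$$

By (5), $E\pi_j(Y_j)^{1+\beta}\le v^{1+e_j}$, where $e_j=(1-s_j)\beta/(1+s_j\beta)$. Since $(1-s_j)\beta(1-\beta)\le e_j\le1$, $v\le2\delta$ and $\delta^{1-s_j}=2^{-(J-j)}$, we have $v^{e_j}\le2\cdot2^{-(J-j)\beta(1-\beta)}$. Hence

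$$2^{-J}EW^{1+\beta}\le v(1+2J)e^{J\beta^2}.$$

So $\zeta=2^{-J}W$ satisfies Lemma A.2 with $b=\frac32(1+2J)$, $Q=1/(\delta2^J)$ and $V=J$. With $n=M$, each condition of Lemma A.1 fails with probability at most $24(1+2J)\epsilon^{-2}e^{-\ell}=\alpha/6$. All three hold for the leaves of the full forest with probability at least $1-\alpha/2$.

*Effect of discarding.* Put $\sigma=m+r=e^{m-1}$, so that $e^{H_{\rm ad}}=(\sigma/m)^d$. Let $0<s\le1$. Chernoff's bound with parameter $sr/\sigma$ gives

$$P_s\{S>\sigma d\}\le e^{-sL}(1-r/\sigma)^{-d}=e^{H_{\rm ad}-sL}.$$

Also $dP_s/dP_1=s^de^{(1-s)S}$, $\sigma d=md+L$ and $se^{(1-s)m}\le e^{m-1}/m$. Therefore

$$P_s(A^*\cap\{S\le\sigma d\})\le\tfrac32\,e^{-sL}\big(se^{(1-s)m}\big)^d\le\tfrac32\,e^{H_{\rm ad}-sL}.$$

The expected number of depth-$j$ nodes of the full forest in $A^*$ is thus at most

$$M2^j\cdot\tfrac52\,e^{H_{\rm ad}-s_jL}=\tfrac52\,M2^Je^{-\Gamma_{\rm ad}}.$$

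By Markov's inequality, the probability that this number exceeds $M/2$ for some $j<J$ is at most $5J2^Je^{-\Gamma_{\rm ad}}\le\alpha/2$.

Suppose this does not happen. The parent of a node in $A^*$ is also in $A^*$, and nodes in $A^*$ rank above all others. By induction on the depth, the procedure generates every node of the full forest that lies in $A^*$. Lemma A.1 now gives (1).

*Number of runs.* We have $M\le2(\delta2^J)^{-1}\exp\{\ell+2\sqrt{\ell J}\}$. The maximality of $J$ gives $2^{-J}\le20(J+1)e^{-\Gamma_{\rm ad}}/\alpha$. Together these yield the stated bound. □

For the lower bounds, write $O_t=\{x:x\ge t\}$, so $P_1(O_t)=e^{-S(t)}$. Put

$$\Delta(x)=\max_{1\le k\le d}\,(x_1+\dots+x_k-k),$$

which is nondecreasing in $x$.

LEMMA A.3. *Let $L$ exceed a suitable absolute constant $L_0$. Let $\mu\in\{1,m\}$, $\sigma=\mu+r$ and $\kappa=1/\mu-1/\sigma$. There is a random vector $t\ge0$ with $L-2\le S(t)\le L-1$ such that, for every $x$,*

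$$\Pr\{t\le x\}\le C\,D\,(\mu/\sigma)^d\exp\big\{\kappa\,[\Delta(x)-(\sigma-1)d]\big\}. \tag{10}$$

PROOF. Put $\gamma=r/\sigma$. Let $\tau_1,\dots,\tau_d$ be independent, each equal to 0 with probability $1-\gamma$ and otherwise exponential with mean $\sigma$. Direct integration gives

$$E\big[I(\tau_j\le y)\,e^{\tau_j/\mu}\big]=(\mu/\sigma)\,e^{\kappa y},\qquad y\ge0.$$

Hence, for fixed $x$, the sequence

$$Z_k=\prod_{j\le k}I(\tau_j\le x_j)\,e^{\tau_j/\mu}\,(\sigma/\mu)\,e^{-\kappa x_j}$$

is a nonnegative martingale with mean 1.

Let $\nu$ be the first $k$ with $\tau_1+\dots+\tau_k>L-2$, or $\infty$ if there is none. On $\{\nu\le d\}$, put $t=(\tau_1,\dots,\tau_\nu,0,\dots,0)$. Set $k_0=1$ if $d<L$, and $k_0=\lceil d/\sqrt L\rceil$ if $d\ge L$. We will condition on the event

$$\Omega=\{d-k_0<\nu\le d,\ S(t)\le L-1\}.$$

Let $\rho=\ln(\sigma/\mu)-\kappa$. Since $\kappa=r/(\mu\sigma)$ and $r/\sigma\le\ln(\sigma/\mu)\le r/\mu$, we have $0\le\rho\le r(\sigma-1)$. On $\Omega\cap\{t\le x\}$, the identity $L/\mu=\kappa\sigma d$ gives

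$$\frac1{Z_\nu}\le e^{2-L/\mu+\kappa\Delta(x)-\nu\rho}=e^{2+(d-\nu)\rho}\,(\mu/\sigma)^d\,e^{\kappa[\Delta(x)-(\sigma-1)d]}.$$

If $d<L$, then $\nu=d$ on $\Omega$. If $d\ge L$, then $\sigma-1\le3\sqrt r$ by (7), so $(d-\nu)\rho\le\sqrt L(\sigma-1)\le3L/\sqrt d$. Optional stopping gives $E[Z_\nu I(\nu\le d)]\le1$. Thus (10) holds for the law of $t$ given $\Omega$, once we show that $\Pr(\Omega)\ge c/L$ when $d<L$ and $\Pr(\Omega)\ge c$ when $d\ge L$.

Regard the nonzero $\tau_j$ as the successive gaps of a Poisson process of rate $1/\sigma$, independent of the set of indices at which they occur. Let $R$ be its number of points in $[0,L-2]$, which is Poisson with mean $(L-2)/\sigma$. Then $\nu$ is the index of the $(R+1)$st nonzero entry. By memorylessness,

$$\Pr(\Omega)=(1-e^{-1/\sigma})\Pr\{d-k_0<\nu\le d\}\ge\frac{1}{2\sigma}\Pr\{K\le R<K+K'\},$$

where $K\sim{\rm Bin}(d-k_0,\gamma)$, $K'\sim{\rm Bin}(k_0,\gamma)$ and $R$ are independent.

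Suppose $d<L$, so $\sigma\le4r$ and $\gamma\ge1/4$. The integer $j=\lfloor d\gamma\rfloor$ is a mode of both ${\rm Bin}(d-1,\gamma)$ and the Poisson law with mean $d\gamma=L/\sigma$. Both laws have variance at most $d$, so by Chebyshev's inequality both give $j$ mass at least $c/\sqrt d$. Lowering the Poisson mean to $(L-2)/\sigma$ multiplies this mass by at least $(1-2/L)^j\ge(1-2/L)^L\ge c$. The event $\{K=R=j,\ K'=1\}$ therefore shows that $\Pr(\Omega)\ge c/(\sigma d)\ge c/L$.

Suppose $d\ge L$, so $1\le\sigma\le4$. Then $\sqrt L/4\le EK'\le2\sqrt L$, and $K'\ge\sqrt L/8$ with probability at least $1/2$ for large $L$. The difference $R-K$ has mean $EK'-2/\sigma$ and variance between $(L-2)/4$ and $2L$. By the Berry–Esseen theorem, its standardized CDF converges to the normal CDF as $L\to\infty$, uniformly in $d\ge L$. Hence $\Pr\{0\le R-K<\sqrt L/8\}\ge c$ for large $L$, and $\Pr(\Omega)\ge c$. □

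PROOF OF THEOREM 6.1. We use models $h=I_A$, the indicator of an increasing set $A$. For these, the event in (1) forces

$$\xi^-\le0\ \text{ if } P_1(A)\le\delta,\qquad \xi^-\ge1\ \text{ if } P_1(A)>(1+\epsilon)\delta. \tag{11}$$

The orthants from Lemma A.3 satisfy $e\delta\le P_1(O_t)\le e^2\delta$. We draw $t$ independently of the procedure's own random numbers.

*Adaptive procedures.* Take $\mu=m$ and $B=\{\Delta>(\sigma-1)d\}$. Apply Doob's inequality to the submartingale $\exp\{(1-1/\sigma)(x_1+\dots+x_k-k)\}$. Since $\ln\sigma=m-1$,

$$P_1(B)\le e^{-(\sigma-1)d}\sigma^d=e^{-rd}=\delta.$$

By (10), $\Pr\{x\in O_t\}\le\eta:=CDe^{-H_{\rm ad}}$ for every $x\notin B$.

Run a procedure with at most $N$ runs on $I_B$ and on $I_{B\cup O_t}$, using the same random numbers. The points evaluated in the first execution do not depend on $t$. The two executions coincide unless one of those points lies in $O_t\setminus B$, which has probability at most $N\eta$. By (11), they must return different intervals with probability at least $1-2\alpha$. Hence $N\ge(1-2\alpha)/\eta$.

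*Nonadaptive procedures.* Take $\mu=1$, so $\kappa=\theta$ and $(\sigma-1)d=L$. Let $B=\{\Delta>L+3\sqrt d\}$. A $P_1$-vector conditioned to lie in $O_t$ has the form $t+Y$ with $Y\sim P_1$, and $\Delta(t+Y)\le L+\Delta(Y)$. Kolmogorov's inequality gives $P_1(B\mid O_t)\le1/9$, so $P_1(O_t\cap B)\le e^2\delta/9<\delta$.

Now compare the models $I_{O_t\cap B}$ and $I_{O_t}$, which differ only on $O_t\setminus B$. The evaluated points do not depend on $t$, because the procedure is nonadaptive. By (10), each lies in $O_t\setminus B$ with probability at most $\eta:=CDe^{-H_{\rm na}+3\theta\sqrt d}$. As before, $N\ge(1-2\alpha)/\eta$. □

PROOF OF THEOREM 6.2. Take $t$ and $B$ from the adaptive part of the preceding proof, with $\delta^2$ in place of $\delta$. Thus $L$ is replaced by $2L$ in the definitions of $r,m,\sigma,D$ and $\Gamma_{\rm ad}$. Since $d\ge L^3$, (6) and (7) show that $D$ and $\Gamma_{\rm ad}$ are bounded by absolute constants. So $P_1(B)\le\delta^2$, and $\Pr\{t\le x\}\le C\delta^2$ for $x\notin B$.

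We also have $(\sigma-1)d-2L=(m-1)d\ge\sqrt{2Ld}$. Kolmogorov's inequality then gives $P_1(B\mid O_t)\le1/(2L)$. Hence $a:=E\,P_1(O_t\setminus B)\ge\delta^2$ for small $\delta$.

For $\lambda\in\{1-\epsilon,\,1+2\epsilon\}$, let $\mathcal T$ be a Poisson process whose intensity is $\lambda\delta/a$ times the law of $t$. Put $A=B\cup\bigcup_{t\in\mathcal T}O_t$. For $x\notin B$, the number $n(x)$ of $t\in\mathcal T$ with $t\le x$ is Poisson with mean at most $C\delta$.

The integral $\int_{B^c}n\,dP_1$ has mean $\lambda\delta$ and variance at most $\lambda e^2\delta^3$. It exceeds $P_1(A\setminus B)$ by a nonnegative amount bounded by $\int_{B^c}n(n-1)\,dP_1$, whose mean is at most $C\delta^2$. Therefore $P_1(A)/\delta\to\lambda$ in probability. By (11), a procedure satisfying (1), applied to $I_A$, distinguishes the two values of $\lambda$ with error probabilities at most $\alpha+o(1)$.

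Give the procedure more information, by letting a run at $x\notin B$ reveal all $t\in\mathcal T$ with $t\le x$. A run in $B$ reveals nothing. Given the past, the points in the not yet inspected part of $\{t:t\le x\}$ form a Poisson process. Its mean count is $\lambda u$ for some $u\le C\delta$, and the law of the locations does not depend on $\lambda$. Each run thus adds at most $9\epsilon^2u$ to the relative entropy between the two laws of the observations. The chain rule and the data-processing inequality give

$$CN\delta\epsilon^2\ge(1-2\alpha)\ln\frac{1-\alpha}{\alpha}-o(1)\ge\frac14\ln\frac1\alpha-o(1).\qquad\square$$

PROOF OF THEOREM 3.1. By (6), $\theta\sqrt d\le\sqrt{2\Gamma_{\rm na}}$ and $\ln D\le6\sqrt{\Gamma_{\rm na}}\le6\sqrt{\Gamma_{\rm ad}}$. Also $J\le\Gamma_{\rm ad}/\ln2$. The upper bounds in (i) now follow from Theorems 4.1 and 5.1. The lower bounds follow from Theorem 6.1 when $L\ge L_0$. When $L<L_0$, they follow from $H\le L_0$ and $N\ge1$; a procedure with no runs cannot satisfy (1) for both $g\equiv0$ and $g\equiv1$.

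For (ii), we may pass to a subsequence on which $r$ is bounded or tends to infinity. If $r$ is bounded, then $H\ge L/(m+r)$ is of order $L$, while the error in (i) is $O(\sqrt{L\ln L})$. If $r\to\infty$, then $m\le1+\ln(4r)$, so $H_{\rm ad}\sim H_{\rm na}\sim d\ln r$. Theorems 4.1 and 6.1 give

$$H_{\rm ad}-\ln L-O(1)\le\ln N_{\rm ad}\le\ln N_{\rm na}\le H_{\rm na}+O(\sqrt d).$$

Since $d\to\infty$, both $\ln L=\ln r+\ln d$ and $\sqrt d$ are $o(d\ln r)$. □

PROOF OF COROLLARY 3.2. Theorem 3.1(i) gives $\ln N=H+o(L)$. In both classes, $1/(m+r)\le H/L\le\ln(1+r)/r$. So $H=o(L)$ if and only if $r\to\infty$, which proves (i).

Theorem 3.1(i) also shows that $1/(\delta N)\to\infty$ if and only if $\Gamma\to\infty$, and that in this case $\ln(1/(\delta N))\sim\Gamma$. If $r$ is bounded away from 0, both values of $\Gamma$ are of order $L$ by (6). As $r\to0$, (6) and (7) give

$$\Gamma_{\rm na}\sim\frac{L^2}{2d},\qquad \Gamma_{\rm ad}\sim L\sqrt{2r}=\frac{\sqrt2\,L^{3/2}}{\sqrt d}.$$

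Parts (ii) and (iii) follow. □
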